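# SEPARABLE PENALTY FUNCTIONS AND THEIR CLOSED-FORM SHRINKAGE MAPPINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chartrand showed that a sparsity penalty can be designed by writing down its proximal mapping. This supplies a formula at one step size. We ask when the same penalty has a formula at other step sizes. We answer this for separable penalties $\sum_i g(w_i)$, on any interval of output values where $g$ is analytic. The proximal mapping is elementary for infinitely many step sizes if and only if the graph of $g'$ lies on an algebraic curve of degree at most four. If the Lambert $W$ function is admitted, and formulas are required for uncountably many step sizes, the only additional graphs are the projective images of the exponential curve. Elementary formulas at just three step sizes force the graph to be an algebraic curve or, in suitable linear coordinates, the logarithm of one. As applications, we show that exactly five $p$-shrinkages with $p<1$ keep a closed form when the step size changes, and that smooth hard thresholding has one only at the step size for which it was designed.

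***Index Terms***— Shrinkage, proximal mapping, nonconvex optimization, elementary functions, Lambert $W$ function

## 1. INTRODUCTION

Splitting algorithms for sparse recovery use a penalty $G(\mathbf w)=\sum_i g(w_i)$ through its proximal mapping, which acts on each component by

$$
S^t(x)=\arg\min_w\; g(w)+\tfrac1{2t}(w-x)^2 . \tag{1}
$$

We call $t$ the step size. The mapping is evaluated at every iteration, so an explicit formula is valuable.

Chartrand [1] obtains such a formula by choosing it first. Let $s$ be continuous, zero on $[0,\lambda]$ and strictly increasing thereafter, with $s(x)\le x$. He shows that the odd extension of $s$ is $S^\lambda$ for an even penalty $g$, determined by $g(0)=0$ and

$$
\lambda g'(s(x))=x-s(x),\qquad x>\lambda. \tag{2}
$$

His main examples are $p$-shrinkage and smooth hard thresholding. For $x>\lambda$, with a parameter $\alpha>0$, they are

$$
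s_p(x)=x-\lambda^{2-p}x^{p-1},\qquad 
s_{\rm SH}(x)=x\exp\{-\alpha/(e^{x-\lambda}-1)^2\}. \tag{3}
$$

This construction builds the step size into the penalty, since changing $\lambda$ in (3) generally changes $g$. An algorithm that uses a line search, or adapts its splitting parameter, needs $S^t$ for the *same* $g$ and other values of $t$. Soft thresholding provides this at no cost. Which other shrinkages do?

We show that the answer depends only on the geometry of the graph of $g'$. Section 2 gives the classification, which applies to convex and nonconvex penalties alike. Section 3 settles the question for the shrinkages (3).

### 1.1. Relation to Prior Work

The results of [1–3] establish when a mapping is proximal. Explicit proximal mappings have been found case by case; see the tables in [4] and the symbolic methods of [5]. Cubic and quartic equations handle $\ell^{1/2}$ and $\ell^{2/3}$ [6], and $W$ handles an exponential penalty [7]. Woodworth and Chartrand [8] observe that the penalty of firm thresholding does not depend on the step size. Chartrand [1] remarks, without proof, that the penalty of $p$-shrinkage generally lacks an explicit formula. To our knowledge, no necessary and sufficient condition covering all analytic scalar penalties has been given.

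The closest mathematical result is due to Ritt [9], with an algebraic proof by Risch [10]. It says that if a function and its inverse are both elementary in Liouville's sense, then the function is a composition of algebraic functions, exponentials and logarithms. In our setting this concerns two step sizes. Theorem 2 determines what happens with three or more.

Our main tool is Ax's theorem [11]. The reduction of formulas to towers follows a pattern used in [10, 12], and our minimal carriers adapt the predimension arguments of Zilber [13] and Kirby [14]. For algebraic graphs, the fact we need follows from the uniform position principle [15], and is a case of a theorem of Pirola and Schlesinger [16]. The main work here concerns transcendental graphs.

## 2. STEP SIZES WITH CLOSED FORMS

Let $g$ be real analytic on an open interval $I$. A piecewise analytic penalty is treated one piece at a time. Write $u=g'(w)$, let $\Gamma=\{(w,u):w\in I\}$, and set

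$$
x_t=w+tu\quad(t\in\mathbb R),\qquad x_\infty=u. \tag{4}
$$

A minimizer $w\in I$ of (1) satisfies $x_t(w)=x$. Thus $S^t$ inverts $x_t$ on any interval of its output values. If $tg(w)+w^2/2$ is strictly convex, this covers all of $I$. That holds for every $t>0$ when $g$ is convex. It holds for $0<t\le\lambda$ when $g$ is induced by (2), because $w+\lambda g'(w)=s^{-1}(w)$ is increasing for $w>0$. If $\Gamma$ is a line segment, one $x_t$ is constant, and we disregard that $t$.

An *elementary formula* for $h$ in terms of $x$ is a finite list of functions, holomorphic near a given point, that begins with $x$ and ends with $h$. Each later entry is a complex constant, or comes from earlier entries by an arithmetic operation, an exponential, or a branch of the logarithm. This includes radicals, arbitrary powers, and trigonometric functions and their inverses. A *Lambert formula* may also use branches of $W$, where $W(y)e^{W(y)}=y$. A formula *with roots* may also take a root of any nonzero polynomial whose coefficients are earlier entries.

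We call the step size $t$ *elementary* if $w$ and $u$ have elementary formulas in terms of $x_t$ near each point of a dense open subset of $I$. We define *Lambert* and *elementary with roots* in the same way. The formulas may depend arbitrarily on $t$. For $0<t<\infty$ these conditions concern $S^t$. For $t=0$ they concern $g'$, and for $t=\infty$ its inverse.

**Theorem 1.** *Let $g$ be real analytic on $I$.*

*(a) Infinitely many step sizes are elementary if and only if $\Gamma$ lies on an algebraic curve of degree at most four. In that case every step size is elementary, and radicals suffice.*

*(b) Uncountably many step sizes are Lambert if and only if $\Gamma$ lies on such a curve, or satisfies*

$$
L_2/L_0=\exp(L_1/L_0) \tag{5}
$$

*for linearly independent affine functions $L_0,L_1,L_2$ of $(w,u)$ with complex coefficients. In that case every step size is Lambert.*

The next result shows how little a polynomial solver adds when $\Gamma$ is transcendental. Call $\Gamma$ *algebraic* if it lies on an algebraic curve. Call it *log-algebraic* if $P(e^{\ell_1},e^{\ell_2})=0$ on $\Gamma$ for a nonzero polynomial $P$ and linearly independent complex linear forms $\ell_1,\ell_2$ in $(w,u)$.

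**Theorem 2.** *Suppose $g$ is real analytic on $I$ and $\Gamma$ is not algebraic. Let $T$ be the set of $t\in\mathbb R\cup\{\infty\}$ that are elementary with roots. If $\Gamma$ is not log-algebraic, then $T$ has at most two elements. If $\Gamma$ is log-algebraic, then $t\in T$ exactly when $x_t$ is proportional to a rational combination of $\ell_1$ and $\ell_2$.*

Theorem 1 also limits how quickly the bias $x-s(x)$ of a shrinkage can decay.

**Corollary 1.** *Let $s$ induce $g$ by (2), and suppose $x-s(x)\to0$ as $x\to\infty$. Suppose $g$ is analytic on a half-line $(w_1,\infty)$ and has infinitely many elementary step sizes there. Then either $s(x)=x$ for all large $x$, or*

$$
x-s(x)\sim c\,x^{-q}\quad\text{with } c>0,\quad q\in\{\tfrac13,\tfrac12,1,2,3\}.
$$

All proofs are in the Appendix.

### 2.1. Examples

For soft and firm thresholding, the graph of $g'$ consists of line segments. The penalty $\log(1+|w|)$ gives a conic, $|w|^{1/2}$ a cubic, and $|w|^{2/3}$ a quartic. The entropy $w\log w$ and the penalty $1-e^{-|w|}$ satisfy (5).

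For the logistic loss, $u=1/(1+e^{-w})$, so $t=0$ and $t=\infty$ are elementary. These use up the two values allowed by Theorem 2. Its proximal mapping is therefore not elementary at any positive step size, even with roots.

By Corollary 1, a positive, exponentially decaying bias is incompatible with elementary formulas at all step sizes. It is compatible with Lambert formulas. For $\sigma>0$, take

$$
s(x)=x-\lambda e^{-(x-\lambda)/\sigma},\qquad x>\lambda, \tag{6}
$$

which approaches hard thresholding as $\sigma\to0$. Here $x_t=\lambda-\sigma\log u-(\lambda-t)u$. For $0<t<\lambda$, put $\kappa=(\lambda-t)/\sigma$. Solving for $u$ gives

$$
S^t(x)=x-\frac t\kappa\,W\!\big(\kappa e^{(\lambda-x)/\sigma}\big),\qquad x>t.
$$

Finally, the log-algebraic case occurs for a very simple shrinkage:

$$
s(x)=\log(e^x-c),\qquad c=e^\lambda-1,\quad x>\lambda. \tag{7}
$$

For $0<t\le\lambda$, its step size $t$ is elementary exactly when

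$$
t/\lambda\in\{\tfrac14,\tfrac13,\tfrac12,\tfrac23,\tfrac34,1\}.
$$

For instance, $S^{\lambda/2}(x)=\log(\sqrt{e^{2x}+c^2/4}-c/2)$ for $x>\lambda/2$. The other rational ratios are elementary only with roots. The irrational ratios are not elementary even with roots.

## 3. RESULTS FOR $p$-SHRINKAGE AND SMOOTH HARD THRESHOLDING

For the shrinkages (3), we can account for every step size individually.

**Theorem 3.** *Fix $\lambda>0$, let $g_p$ and $g_{\rm SH}$ be induced by (3), and let $I\subset(0,\infty)$ be any open interval. Let $0\le t<\infty$ with $t\ne\lambda$.*

*(a) For $p<1$, the step size $t$ is Lambert for $g_p$ if and only if*

$$
p\in\{\tfrac23,\ \tfrac12,\ 0,\ -1,\ -2\}. \tag{8}
$$

*The same condition decides whether $g_p$ itself has a Lambert formula. In these five cases the formulas can be taken to be elementary.*

*(b) The step size $t$ is not Lambert for $g_{\rm SH}$, even with roots. Nor does $g_{\rm SH}$ itself have a Lambert formula with roots.*

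The five values in (8) realize the five decay rates of Corollary 1. The value $p=-1/2$, used in the experiments of [1], gives a curve of degree five, and so misses the list by one degree.

## 4. CONCLUSIONS

We determined which analytic scalar penalties have closed-form proximal mappings at all step sizes. The graph of the derivative must lie on a curve of degree at most four, or on a projective image of the exponential curve if $W$ is allowed. A shrinkage designed by the method of [1] can be checked against this condition directly, since by (2) its graph is a linear image of $\Gamma$.

Separability matters. In polar coordinates on the upper half-plane, the convex function $G=r\theta$ has a transcendental gradient. Yet its proximal equation, written with complex numbers, is $x=(r+t\theta+it)e^{i\theta}$. This has an elementary solution for every $t$, starting from $r+t\theta=\sqrt{|x|^2-t^2}$.

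We have not decided whether "uncountably" can be replaced by "infinitely" in Theorem 1(b). We also do not know whether the number of elementary step sizes, when finite, has an absolute bound.

## 5. APPENDIX

Fix a point of $I$. Let $\mathcal O$ be the ring of holomorphic germs there, and $\mathcal M$ its field of fractions. For $A\subset\mathcal M$, let $\langle A\rangle$ be the field of elements of $\mathcal M$ that are algebraic over $\mathbb C(A)$. Write $\operatorname{td}$ for transcendence degree over $\mathbb C$.

A *space* is a finite-dimensional $\mathbb Q$-subspace $V$ of $\mathcal O/\mathbb C$. Put $K(V)=\langle v,e^v:v\in V\rangle$. Ax's theorem [11] states that

$$
\operatorname{td}K(V)\ge\dim V+1\qquad\text{if }V\ne0. \tag{9}
$$

In particular, $v$ and $e^v$ are algebraically independent when $v$ is nonconstant.

A *tower* over a nonconstant germ $x$ is a list $v_1,\dots,v_r\in\mathcal O$, linearly independent over $\mathbb Q$ modulo constants, with the following property. Setting

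$$
F_j=\langle x,v_1,e^{v_1},\dots,v_j,e^{v_j}\rangle,
$$

the elements $1,v_j,e^{v_j}$ are linearly dependent over $F_{j-1}$ for each $j$. The tower *reaches* the elements of $F_r$.

Step $j$ is *exponential* if $v_j\in F_{j-1}$, and *logarithmic* if $e^{v_j}\in F_{j-1}$. The tower is *plain* if every step is of one of these kinds. Each step raises the transcendence degree by at most one, so (9) gives

$$
\operatorname{td}F_j=j+1,\qquad F_j=K(\operatorname{span}(v_1,\dots,v_j))\quad(j\ge1). \tag{10}
$$

Consequently no step is both exponential and logarithmic.

**Lemma 1.** *Finitely many germs having Lambert formulas with roots in terms of $x$ are reached by a tower over $x$. The tower can be taken plain if $W$ is not used. If roots are not used, and one of the germs $h$ is algebraic over $\mathbb C(x)$, then its minimal polynomial has a solvable Galois group.*

*Proof.* Concatenate the formulas and follow them in order, letting $L$ be the field generated so far. Each use of $\exp$, $\log$ or $W$ adjoins a pair $v,e^v$ with $1,v,e^v$ linearly dependent over $L$. For $W(y)$, take $v=-W(y)$, so that $v+ye^v=0$.

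Keep $v$ if it is $\mathbb Q$-linearly independent, modulo constants, of the germs already kept. Otherwise $v\in L$ and a power of $e^v$ lies in $L$, so the extension is finite and cyclic. The kept germs form the required tower.

Now suppose no roots are used. At a kept step, the linear relation shows that one of $v,e^v$ generates the extension. By (10), this extension is purely transcendental.

Follow the Galois group of the minimal polynomial of $h$ as the base field grows. A purely transcendental extension leaves it unchanged. A cyclic extension replaces it by a normal subgroup with cyclic quotient. The final group fixes $h$, so some term of the derived series of the original group fixes $h$. That term is normal, hence fixes all conjugates of $h$, and is trivial. □

The next lemma lets us compare formulas written in different variables. Let $a,b$ be algebraically independent germs. A space $V$ *carries* $(a,b)$ if $a,b\in K(V)$ and $\operatorname{td}K(V)=\dim V+1$. By (10), the span of any tower reaching $a,b$ carries them. A carrier is *minimal* if its dimension is least possible.

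**Lemma 2.** *Let $V$ be a minimal carrier of $(a,b)$, and let $x\in K(V)$. If a tower over $x$ reaches $a,b$, then its span contains $V$. Moreover, some basis of $V$ is a tower over $x$, and is plain if the given tower is plain.*

*Proof.* Put $K=K(V)$, $n=\dim V$, and

$$
V_j=\operatorname{span}(v_1,\dots,v_j),\qquad Z_j=V\cap V_j,\qquad H_j=\langle x,K(Z_j)\rangle .
$$

Then $H_j\subset K\cap F_j$. We have $\operatorname{td}H_j\ge\dim Z_j+1$, by (9) if $Z_j\neq0$, and because $x$ is nonconstant otherwise. Applying (9) to $V+V_j$ gives

$$
n+j-\dim Z_j+1\le\operatorname{td}(KF_j)\le(n+1)+(j+1)-\operatorname{td}H_j .
$$

Equality therefore holds throughout. Thus $\operatorname{td}H_j=\dim Z_j+1$, and $K$ and $F_j$ are algebraically independent over $H_j$.

The field $H_j$ is algebraically closed in $K$ and has characteristic zero, so $K/H_j$ is regular. For a regular extension, algebraic independence implies linear disjointness [17, Ch. VIII, §4]. Hence elements of $K$ that are linearly dependent over $F_j$ are so over $H_j$. In particular, $K\cap F_j=H_j$.

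It follows that $a,b\in H_r$. Then $Z_r\ne0$, and (9) gives $H_r=K(Z_r)$. So $Z_r$ carries $(a,b)$, and minimality gives $Z_r=V$.

Whenever $Z_j\ne Z_{j-1}$, choose $v\in V\cap(v_j+V_{j-1})$. These choices form a basis of $V$. The elements $1,v,e^v$ are linearly dependent over $F_{j-1}$, and hence over $H_{j-1}$. If step $j$ was exponential or logarithmic, then $v$ or $e^v$ lies in $K\cap F_{j-1}=H_{j-1}$. □

**Lemma 3.** *Let $z_1+z_2+z_3=0$ in $\mathcal O$. Set either (A) $a_i=z_i$ for all $i$, or (M) $a_i=e^{z_i}$ for all $i$. Suppose the $a_i$ are pairwise algebraically independent, and let $V$ be a minimal carrier of $(a_1,a_2)$. For each $i$, suppose we are given a basis of $V$ that is a plain tower over $a_i$, with first element $y_i$.*

*Then $\dim V\ge2$, and $z_i=m_iy_i+\text{const}$ for nonzero constants $m_i$ with rational ratios. The three towers all end with a logarithmic step in case (A), and with an exponential step in case (M).*

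*Proof.* Exactly one of $y_i,e^{y_i}$ lies in $\langle a_i\rangle$. Call it $b_i$, so that $\langle b_i\rangle=\langle a_i\rangle$. If $V=\mathbb Qv$, each of the three distinct fields $\langle a_i\rangle$ would be $\langle v\rangle$ or $\langle e^v\rangle$. Hence $\dim V\ge2$.

Let $U_i$ be the span of all but the last element of the $i$th tower. By (10), $a_i\in K(U_i)$. No other $a_j$ lies in $K(U_i)$, since then all three would, and $U_i$ would be a smaller carrier.

The extension $K(V)/K(U_i)$ has transcendence degree one. It therefore has a nonzero derivation $D_i$, whose kernel is exactly $K(U_i)$. Choose a linear map $\varphi_i:V\to\mathbb Q$ with kernel $U_i$. After scaling $D_i$, we have for all $v\in V$

$$
\begin{array}{lll}
D_iv=\varphi_i(v), & D_ie^v=0 & \text{if the last step is logarithmic},\\
D_iv=0, & D_ie^v=\varphi_i(v)e^v & \text{if it is exponential}.
\end{array} \tag{11}
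$$

For $j\ne i$ we have $D_ib_j\ne0$, so $\varphi_i(y_j)\ne0$. It also follows that $b_j=y_j$ in the first case of (11), and $b_j=e^{y_j}$ in the second. Any two towers can be compared through the remaining index, so all three end with the same kind of step.

Put $m_j=dz_j/dy_j$. Since $a_j$ is an algebraic function of $b_j$, this is a nonzero element of $\langle a_j\rangle$. By the chain rule and (11), $\varphi_i(y_j)m_j$ equals $D_ia_j$ in case (A), and $D_ia_j/a_j$ in case (M). Apply $D_i$ to $\sum a_j=0$ or to $\prod a_j=1$, respectively. For $\{i,j,k\}=\{1,2,3\}$, this gives

$$
\varphi_i(y_j)m_j+\varphi_i(y_k)m_k=0 .
$$

Thus $m_j/m_k\in\mathbb Q$, and $m_j\in\langle a_j\rangle\cap\langle a_k\rangle=\mathbb C$. Integrating gives $z_j=m_jy_j+\text{const}$.

In case (A), this shows that $y_j\in\langle a_j\rangle$, so the last steps are logarithmic. In case (M), it shows that $y_j$ is transcendental over $\langle a_j\rangle$, so they are exponential. □

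*Proof of Theorem 2.* Since $\Gamma$ is not algebraic, any two nonproportional linear forms in $(w,u)$ are algebraically independent germs.

Suppose $T$ has three elements, and work at a point where all three formulas are valid. Scale the corresponding forms $x_t$ to get $z_1+z_2+z_3=0$. Let $V$ be a minimal carrier of $(w,u)$, and hence of $(z_1,z_2)$. Lemmas 1 and 2 supply the towers needed in Lemma 3(A).

After multiplying each $y_i$ by a rational number, we may assume that all $m_i$ equal one constant $m$. The linear forms $\ell_i=z_i/m$ then agree with $y_i$ modulo constants. We claim that $X_1=e^{\ell_1}$ and $X_2=e^{\ell_2}$ are algebraically dependent.

Suppose not. Then $X_1$, $X_2$ and $X_3=e^{\ell_3}$ are pairwise algebraically independent. Our tower over $z_i$ is also a plain tower over $X_i$, with its first step now logarithmic. Its last step is still logarithmic, because $\dim V\ge2$.

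Let $V'$ be a minimal carrier of $(X_1,X_2)$. Lemmas 2 and 3(M) show that $\ell_1,\ell_2\in K(V')$. Thus $V'$ carries $(w,u)$, and $\dim V'\ge\dim V$. It follows that $V$ is itself a minimal carrier of $(X_1,X_2)$. Applied to $V$, Lemma 3(M) says that our towers end with exponential steps, a contradiction.

This proves the claim. The polynomial relation between $X_1$ and $X_2$ continues analytically along $I$, so $\Gamma$ is log-algebraic.

Now let $\Gamma$ be log-algebraic, with any defining forms $\ell_1,\ell_2$. For rational $(a,b)\ne0$, both $e^{\ell_1}$ and $e^{\ell_2}$ are algebraic functions of the nonconstant germ $e^{a\ell_1+b\ell_2}$. Taking logarithms gives formulas with roots for $w,u$ in terms of $a\ell_1+b\ell_2$.

Conversely, let $t\in T$ and write $x_t=c_1\ell_1+c_2\ell_2$. We may assume $c_1c_2\ne0$. The list $\ell_1,\ell_2$ is a plain tower over $\ell_1$, and its reverse is one over $\ell_2$. By Lemma 2, their rational span contains the minimal carrier. Lemma 3(A), applied to $c_1\ell_1$, $c_2\ell_2$, $-x_t$, shows that $x_t$ is proportional to an element of that span, modulo a constant. No nonzero linear form is constant on $\Gamma$, so the proportionality holds between the forms themselves. □

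**Lemma 4.** *If $\Gamma$ lies on an irreducible algebraic curve of degree $d\ge5$, only finitely many step sizes are Lambert. If $\Gamma$ is log-algebraic and not algebraic, only finitely many are elementary.*

*Proof.* In the first case, let $P(w,u)=0$ be the curve. The uniform position principle [15, Ch. III, §1] says that the intersections of an irreducible complex plane curve with a general line have the full symmetric group as monodromy group. Thus $P(x-tu,u)$, as a polynomial in $u$, has Galois group $\mathfrak S_d$ over $\mathbb C(t,x)$.

Let $k$ be the algebraic closure of $\mathbb C(t)$. The Galois group $H$ over $k(x)$ is normal in $\mathfrak S_d$. It is transitive, because $P$ remains irreducible over $k$. Hence it contains the alternating group.

The Bertini–Noether theorem [18] says that absolute irreducibility persists under specialization outside a proper closed set of parameters. Apply it to the minimal polynomial over $k(x)$ of a generator of the splitting field. For all but finitely many values of $t$, the Galois group over $\mathbb C(x)$ is then still $H$. This group is not solvable, so Lemma 1 excludes those $t$.

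In the second case, let $Y$ be the compact Riemann surface with function field $E=\mathbb C(e^{\ell_1},e^{\ell_2})$. Let $\gamma$ be its genus, and $\Sigma$ the set of zeros and poles of the two generators. Consider

$$
\Lambda=\{(a,b)\in\mathbb Q^2:e^{a\ell_1+b\ell_2}\in E\}.
$$

Taking divisors embeds $\Lambda$ in $\mathbb Z^\Sigma$, so $\Lambda$ is a lattice of rank two.

By Theorem 2, an elementary step size $t$ corresponds to a primitive vector $(a,b)\in\Lambda$. The function $f=e^{a\ell_1+b\ell_2}$ is not a proper power in $E$. Both generators of $E$ have elementary formulas in terms of $f$. By Lemma 1, the map $f:Y\to\mathbb P^1$ has solvable monodromy.

Suppose its degree $n$ exceeds one. A minimal field strictly above $\mathbb C(f)$ in $E$ gives a factorization $f=h\circ r$, where $h$ has degree $e\ge2$ and primitive solvable monodromy. The map $h$ is branched over some $c\ne0,\infty$. Otherwise it would be an $e$th power map, and $f$ would be a proper power.

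A primitive solvable permutation group acts by affine maps on a vector space over a prime field [19]. A nonidentity element therefore fixes at most half the points. So the local monodromy of $h$ at $c$ has at most $3e/4$ cycles, and $f^{-1}(c)$ has at most $3n/4$ points.

Consequently $df/f$ has at least $n/4$ zeros, counted with multiplicity. Its poles are simple and lie in $\Sigma$, so

$$
n\le4\,(2\gamma-2+|\Sigma|).
$$

Functions of bounded degree with zeros and poles in $\Sigma$ have only finitely many possible divisors. Hence only finitely many $t$ occur. □

*Proof of Theorem 1.* On a curve of degree at most four, the intersections with a line are found by radicals.

Suppose instead that (5) holds, and put $v=L_1/L_0$. Express $1,w,u$ in the basis $L_0,L_1,L_2$. The equation $x_t=x$ becomes

$$
A(x)+B(x)v+C(x)e^v=0,
$$

with $A,B,C$ affine and not all zero. If $B$ or $C$ vanishes identically, a logarithm or a division gives $v$. Otherwise

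$$
v=-A/B-W\big((C/B)e^{-A/B}\big).
$$

Both $w$ and $u$ are rational in $v,e^v$. This proves sufficiency in (a) and (b).

Necessity in (a) follows from Theorem 2 and Lemma 4. Lemma 4 also gives necessity in (b) when $\Gamma$ is algebraic.

It remains to consider a nonalgebraic $\Gamma$ with uncountably many Lambert step sizes. Uncountably many of their formulas are valid at a common rational point of $I$. Work at that point, and let $V$ be a minimal carrier of $(w,u)$. By Lemmas 1 and 2, for each of these $t$, some basis of $V$ is a tower over $x_t$.

Suppose $\dim V\ge2$. Deleting the last element of this basis gives a hyperplane $U_t\subset V$, with $x_t\in K(U_t)$ by (10). There are only countably many hyperplanes in $V$, so two step sizes share one. That hyperplane carries $(w,u)$, contrary to minimality.

Thus $\dim V=1$. Since $V$ is countable, infinitely many of the towers consist of the same element $v$. For those $t$, the elements $1,v,e^v$ are linearly dependent over $\langle x_t\rangle$.

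We have $K(V)=\langle w,u\rangle$, so $\Phi=(v,e^v)$ is an algebraic function of two independent variables $(w,u)$. Its Jacobian is nonzero, since $v,e^v$ are algebraically independent. The derivation $D_t=t\partial_w-\partial_u$ annihilates $\langle x_t\rangle$. Differentiating the linear relation once and twice gives

$$
\det(D_t\Phi,\,D_t^2\Phi)=0. \tag{12}
$$

The left side is a polynomial of degree at most three in $t$, so it vanishes identically.

Near a general point of $\Gamma$, regard $\Phi$ as a biholomorphic map between open sets of $\mathbb C^2$. Equation (12) says that it takes lines to lines. We recall why such a map is projective. By (12), the quadratic map $\xi\mapsto(d\Phi)^{-1}d^2\Phi(\xi,\xi)$ is everywhere parallel to $\xi$. Hence there are functions $\kappa_1,\kappa_2$ with

$$
\partial_i\partial_j\Phi=\kappa_i\,\partial_j\Phi+\kappa_j\,\partial_i\Phi .
$$

Equality of mixed third derivatives gives $\partial_i\kappa_j=\kappa_i\kappa_j$. We can therefore write $\kappa_i=-\partial_i\rho/\rho$ locally, and then $\partial_i\partial_j\rho=0$ and $\partial_i\partial_j(\rho\Phi)=0$.

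Thus $L_0=\rho$ and the two components $L_1,L_2$ of $\rho\Phi$ are affine. They are linearly independent because $1,v,e^v$ are. Restricting to $\Gamma$ and continuing analytically gives (5). □

*Proof of Corollary 1.* By (2), the graph of $b(x)=x-s(x)$ is a linear image of $\Gamma$. For large $x$ it therefore lies on an irreducible curve of degree at most four. Suppose this curve is not the line $b=0$. On the branch at infinity, let $x$ have a pole of order $m\ge1$, and $b$ a zero of order $k\ge1$. The branch meets the line $b=0$ with multiplicity $m+k$, so Bézout's theorem gives $m+k\le4$. Since $b\sim cx^{-k/m}$, the stated values follow. □

*Proof of Theorem 3.* (a) Use $x=x_\lambda$ as a parameter. Then $u=(\lambda/x)^{1-p}$ and $x_t=x+(t-\lambda)u$. If $1-p=a/b$ in lowest terms, the curve is $x^au^b=\lambda^a$, which is irreducible of degree $a+b$. The condition $a+b\le4$ is exactly (8), so Theorem 1 gives sufficiency.

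The scaling $(x,u)\mapsto(cx,c^{p-1}u)$ preserves the curve. It takes $x_t$ to $cx_{t'}$, where $t'-\lambda=c^{p-2}(t-\lambda)$. Taking $c$ near $1$, a Lambert formula at one $t\ne\lambda$ gives formulas for an interval of step sizes on a common subinterval of $I$. By Theorem 1(b), the curve has degree at most four or satisfies (5).

A curve satisfying (5) is not algebraic, and has the one-dimensional carrier spanned by $L_1/L_0$. This settles rational $p$. For irrational $p$, the list $\log x,\ (p-1)\log x$ is a tower over $x$, so $\log x,x,u$ are algebraically independent by (10). By Lemma 2, a one-dimensional carrier would be spanned by a multiple of $\log x$. Its field would have transcendence degree two and contain all three germs, which is impossible.

The derivative of a formula is a formula of the same kind, away from isolated points. So a formula for $g_p$ makes $t=0$ Lambert. Conversely, under (8), $x$ is expressible by radicals in $w$, and $g_p=\int u\,s_p'(x)\,dx$ is elementary in $x$.

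(b) Put

$$
v_1=x,\qquad v_2=-\alpha/(e^{x-\lambda}-1)^2,\qquad E_i=e^{v_i}.
$$

This is a tower over $x$ reaching $w=xE_2$. Since $v_2\in\mathbb C(E_1)$, the germs $x,E_1,E_2$ are algebraically independent by (10). With $\theta=t/\lambda$,

$$
x_t=\theta x+(1-\theta)xE_2 .
$$

Suppose $t$ is Lambert with roots. By Lemmas 1 and 2, there is a tower over $x_t$ whose first element is $v=av_1+bv_2$, with rational $(a,b)\ne0$. By (10), the germs $v,e^v,x_t$ are algebraically dependent.

Their Jacobian with respect to the derivations $\partial_x$, $E_1\partial_{E_1}$, $E_2\partial_{E_2}$ must therefore vanish. Put $h=E_1\,\partial v_2/\partial E_1\ne0$. After division by $e^v$, the Jacobian is

$$
\det\begin{pmatrix}a&bh&0\\0&a&b\\ \theta+(1-\theta)E_2&0&(1-\theta)xE_2\end{pmatrix}
=a^2(1-\theta)xE_2+b^2h\,\big(\theta+(1-\theta)E_2\big).
$$

Since $\theta\ne1$, the coefficient of $x$ forces $a=0$, and then $b=0$. This is a contradiction. The case $t=0$ also excludes a formula for $g_{\rm SH}$, by differentiation. □

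*Verification of the examples.* The logistic curve is not algebraic, and has the one-dimensional carrier $\mathbb Qw$. If it were log-algebraic, Lemma 3 applied to $\ell_1,\ell_2,-\ell_1-\ell_2$ would force dimension at least two. So the first case of Theorem 2 applies.

For (7), the curve is $e^x-e^w=c$, which is log-algebraic. It is not algebraic, because $x-w$ is positive and decays exponentially. With $\theta=t/\lambda$ we have $x_t=\theta x+(1-\theta)w$. By Theorem 2, $t$ is elementary with roots exactly when $\theta$ is rational.

Let $\theta=a/n\in(0,1)$ be in lowest terms, and put $Z=e^x$. Then

$$
Z^a(Z-c)^{n-a}=e^{nx_t}.
$$

The polynomial on the left has exactly one critical point outside its zeros, and that point is simple. Its monodromy group is thus generated by an $n$-cycle and a transposition, whose product has cycles of lengths $a$ and $n-a$. The transposition exchanges points $a$ steps apart on the $n$-cycle. Since $\gcd(a,n)=1$, the group is $\mathfrak S_n$. Radicals suffice for $n\le4$, and Lemma 1 excludes an elementary formula for $n\ge5$. □
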